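\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\V}{\overline{VaR}}
\newcommand{\F}{\mathcal F}
\newcommand{\EQ}{\mathbb E}
\newcommand{\Gp}{G_{\rm proj}}
\newcommand{\Gr}{G_{\rm real}}

\begin{document}
\begin{frontmatter}

\title{Mean-variance investment under value-at-risk constraints: the cost of the constant-position assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ye and Li study a mean-variance investor with a stochastic cash flow whose value-at-risk (VaR) is computed as if the current position were held throughout the next window. We impose the same limit, at all times, on the loss actually incurred, and compare the largest expected gains of square-integrable strategies under the two constraints. Suppose that the horizon is long, the Sharpe ratio per window is small, and the limit stays sufficiently above the VaR of the unhedgeable part of the cash flow. As the tail probability $p$ tends to zero, the gain is multiplied by a factor between $(1/2-o(1))z$ and $(\sqrt{\pi/8}+o(1))z$, where $z=\Phi^{-1}(1-p)$. The lower bound comes from an explicit drawdown rule. If the share of the limit used by the cash flow tends slowly enough to one, the factor is asymptotic to $z/2$ and the rule is asymptotically optimal.
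\end{abstract}

\end{frontmatter}

\section{Introduction}

Mean-variance analysis \citep{Mar} weighs expected terminal wealth against its dispersion. In continuous time it is usually treated as a linear-quadratic (LQ) control problem \citep{ZL}. A risk limit can cap the expected return, so that the efficient frontier stops at a finite level. That level depends on how the risk is measured.

In the dynamic VaR models of \citet{Yiu} and \citet{CHI}, risk is evaluated at each instant under the hypothesis that the current portfolio is kept for the next window of length $\tau$. We call this the \emph{projected} VaR. Later work retains the convention \citep[see][]{RW,ABT}. \citet{YL} apply it to a mean-variance investor who receives the cash flow of \citet{Bro}, and show that it confines the position to a fixed interval. LQ problems with such pointwise constraints have been studied by duality \citep{LH} and by free-boundary methods \citep{MB}.

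An investor who rebalances continuously does not keep the position for a whole window, so the projected VaR need not be a quantile of the actual loss. A second line of work constrains the actual distribution of wealth. \citet{BS} do so at one date, and \citet{SW} and \citet{CNS} at finitely many successive dates. \citet{HPS} treat a terminal expected shortfall limit with a nontraded endowment. We know of no earlier estimate of the attainable return when the actual loss is constrained on every one of the overlapping windows $(t,t+\tau]$. We call this the \emph{realised} VaR constraint.

This paper measures how much can be gained in the model of Ye and Li by passing from the projected to the realised constraint. Let $\Gp$ and $\Gr$ be the largest expected gains, in excess of the minimum-variance hedge, among square-integrable strategies. Let $z=\Phi^{-1}(1-p)$, and let $\lambda<1$ be the share of the limit used by the unhedgeable cash flow. We prove that
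\[
 \frac12-o(1)\le\frac{\Gr}{z\,\Gp}\le
 \min\Big\{\sqrt{\frac\pi8},\ \frac12+\sqrt{1-\lambda}\Big\}+o(1)
\]
as $p\to0$, the number of windows tends to infinity and the Sharpe ratio per window tends to zero. Here $\lambda$ may stay away from $1$, or approach it slowly in the sense of (\ref{regime}) below. In the second case the two bounds agree. In the first case they leave the constant between $0.5$ and $0.627$, and we do not determine it exactly. Our benchmark $\Gp$ is a supremum over all square-integrable strategies allowed by the projected constraint, so nothing depends on the closed-form solution proposed by Ye and Li.

Several tools are borrowed. Reducing exposure after a drawdown goes back to \citet{GZ}, and an allowance that is replenished at a constant rate is the leaky bucket of queueing theory \citep{Cruz}. Our moment estimate is a one-sided, moving-window relative of the weak characterisations of BMO by \citet{Str} and \citet{Em}. We also use the convex comparison of \citet{Haj} and the Parisian stopping time of \citet{CJY}. The problem of maximising the variation of a constrained martingale originates with \citet{MZ}.

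Section 2 sets up the model and the two constraints. Section 3 states the problem and computes $\Gp$. Section 4 constructs the improved strategy. Section 5 proves the upper bounds, and Section 6 gives numerical values.

\section{The Model}

\subsection{Investment with a stochastic cash flow}

Let $(\Omega,\F,(\F_t),P)$ satisfy the usual conditions and carry two independent $(\F_t)$-Brownian motions $W$ and $B$. The stock has drift $\mu>0$ and volatility $\sigma>0$, and is driven by $W$. The cash flow has drift $\alpha$, volatility $\beta>0$ and correlation $\rho\in(-1,1)$ with the stock. If the amount $f_t$ is held in the stock, wealth satisfies
\[
 dX_t=(f_t\mu+\alpha)dt+f_t\sigma dW_t+\beta\big(\rho\, dW_t+\sqrt{1-\rho^2}\,dB_t\big),\qquad X_0=x.
\]
Put
\[
 \theta=\mu/\sigma,\qquad \nu=\beta\sqrt{1-\rho^2},\qquad A=\alpha-\rho\beta\theta,\qquad u_t=\sigma f_t+\rho\beta .
\]
Then
\begin{equation}\label{wealth}
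 X_t=x+At-Z_t,\qquad Z_t=-\int_0^tu_s(\theta\,ds+dW_s)-\nu B_t .
\end{equation}
We use the net exposure $u$ as the control. The choice $u=0$ is the minimum-variance hedge.

A \emph{strategy} is a progressively measurable $u$ with $E\int_0^Tu_t^2dt<\infty$. This is the usual LQ class. It is narrower than the class of Ye and Li, and it excludes doubling strategies. Since the last windows extend beyond $T$, we let the investor hold the hedge afterwards: $u_t=0$ for $t>T$.

\subsection{Projected and realised value-at-risk}

Fix a window $\tau>0$, a level $p\in(0,1/2)$ and a limit $\V$. Write $\Phi$ for the standard normal distribution function, and set
\[
 z=\Phi^{-1}(1-p),\qquad L=\V+A\tau .
\]

\begin{definition}[The two constraints]
A strategy satisfies the projected VaR constraint if
\begin{equation}\label{proj}
 z\sqrt{\tau(u_t^2+\nu^2)}-\theta\tau u_t\le L,\qquad t\in[0,T].
\end{equation}
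It satisfies the realised VaR constraint if, for each $t\in[0,T]$, almost surely
\begin{equation}\label{real}
 P(X_t-X_{t+\tau}>\V\mid\F_t)=P(Z_{t+\tau}-Z_t>L\mid\F_t)\le p .
\end{equation}
\end{definition}

Condition (\ref{proj}) is the constraint of Ye and Li in our notation. It is what (\ref{real}) becomes if $u$ stays equal to $u_t$ on $(t,t+\tau]$.

Two dimensionless numbers will matter:
\[
 \varepsilon=\theta\sqrt\tau,\qquad \lambda=\frac{z\nu\sqrt\tau}{L}.
\]
The first is the Sharpe ratio over one window. The second is the share of $L$ used by the unhedgeable cash flow. We assume throughout that
\begin{equation}\label{standing}
 L>0,\qquad \lambda<1,\qquad \varepsilon<z .
\end{equation}
Thus the hedge satisfies both constraints strictly, and (\ref{proj}) defines a bounded interval. This falls under Case 3 of Ye and Li. Note that (\ref{real}) then holds automatically for $t\ge T$.

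\section{Statement of the Problem}

The objective of Ye and Li is
\begin{equation}\label{obj}
 E[X_T-\gamma X_T^2]=\frac1{4\gamma}-\gamma E\Big(X_T-\frac1{2\gamma}\Big)^2,\qquad\gamma>0 .
\end{equation}
Let $\Gp$ and $\Gr$ be the suprema of the expected gain
\[
 EX_T-x-AT=\theta E\int_0^Tu_t\,dt
\]
under (\ref{proj}) and (\ref{real}) respectively. Under either constraint, $x+AT+G$ is the upper end of the range of attainable means. It is also the limit of the optimal value of (\ref{obj}) as $\gamma\downarrow0$. Our problem is to estimate $\Gr/\Gp$.

\begin{proposition}[Computation of the projected gain]\label{P1}
We have
\[
 \Gp=\frac{\theta TL}{\sqrt\tau}\,h,\qquad
 h=\frac{\varepsilon+\sqrt{z^2(1-\lambda^2)+\varepsilon^2\lambda^2}}{z^2-\varepsilon^2}.
\]
\end{proposition}

\begin{proof}
With $v=u_t\sqrt\tau/L$, condition (\ref{proj}) reads $\sqrt{z^2v^2+\lambda^2}\le1+\varepsilon v$. Its largest solution is $h$, and the corresponding constant exposure maximises the gain.
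\end{proof}

It is not evident that $\Gr$ is finite. Suppose that (\ref{real}) were checked only at finitely many dates $t_i$. Choose an interval $[s,s+r]\subset[0,T]$ containing no $t_i$ and no $t_i+\tau$. Trading only in that interval, one can produce the gain
\[
 (1-\lambda)L\Big(e^{\kappa(W_{s+r}-W_s+\theta r)-\kappa^2r/2}-1\Big)
\]
for any $\kappa>0$. It is never below $-(1-\lambda)L$, so every check is passed. Its mean tends to infinity with $\kappa$. An upper bound must therefore use more than any finite set of dates.

\section{An Improved Strategy under the Realised VaR Constraint}

Assume in this section that $L^2>2\nu^2\tau\log(1/p)$, and define
\[
 b=\frac L{2\tau},\qquad k=\sqrt{\frac{L^2}\tau-2\nu^2\log\frac1p}.
\]
Let $F:[0,\infty)\to(0,1]$ be the decreasing function determined by
\begin{equation}\label{F}
 y=\frac{k^2}{4b}\big(1-F(y)^2\big)+\frac{\nu^2}{2b}\log\frac1{F(y)} .
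\end{equation}
Differentiation gives
\begin{equation}\label{ode}
 \frac{F'}{F}=-\frac{2b}{\Sigma},\qquad \Sigma=k^2F^2+\nu^2\in[\nu^2,L^2/\tau].
\end{equation}
Hence $F$ is Lipschitz, $\log F$ is concave, $F(0)=1$ and $F(y)\le e^{-y/L}$. If $p$ is substituted for $F(y)$, the right side of (\ref{F}) is less than $L/2$. Therefore
\begin{equation}\label{Fp}
 F(L/2)<p .
\end{equation}

Let $D\ge0$ solve the reflected equation
\begin{equation}\label{D}
 dD_t=-b\,dt-kF(D_t)dW_t-\nu\,dB_t+dK_t,\qquad D_0=0,
\end{equation}
where $K$ is continuous, nondecreasing and grows only when $D=0$. The coefficients are Lipschitz, so there is a unique strong solution, and it is Markov. For a fixed $T_0\in[0,T]$, our strategy is
\begin{equation}\label{rule}
 u_t=kF(D_t)\,1_{\{t<T_0\}} .
\end{equation}
Before $T_0$, the process $D$ is the drawdown of the martingale part of wealth, with past losses written off at rate $b$. For small $\nu$, the exposure is approximately proportional to $\sqrt{(L/2-D_t)^+}$.

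\begin{theorem}[The drawdown rule]\label{T1}
Assume (\ref{standing}) and $L^2>2\nu^2\tau\log(1/p)$. The strategy (\ref{rule}) satisfies (\ref{real}) with strict inequality. Moreover, $EX_T\ge x+AT+\theta kT_0/2$ and
\begin{equation}\label{track}
 \big\|X_T-x-AT-\tfrac12\theta kT_0\big\|_{L^2(P)}\le L\big(\sqrt2\,\varepsilon+(1+\varepsilon)\sqrt{T/\tau}\big).
\end{equation}
In particular, for every $T>0$,
\begin{equation}\label{lower}
 \Gr\ge\frac{\theta T}2\sqrt{\frac{L^2}\tau-2\nu^2\log\frac1p}.
\end{equation}
\end{theorem}

\begin{proof}
We first show that, for $t'\ge t$,
\begin{equation}\label{dom}
 P(D_{t'}>y\mid\F_t)\le F(y)/F(D_t)\qquad\text{for }y\ge D_t .
\end{equation}
By the Markov property we may start $D$ at a fixed point $y_0$. Let $\bar D$ solve the same equation with the same Brownian motions, but reflected upwards at $y_0$. Its generator is $\frac12\Sigma\partial^2-b\partial$. By (\ref{ode}), its scale density is $1/F$ and its speed density is $2F/\Sigma=-F'/b$. Its invariant law is the normalised speed measure, which has tail $F(y)/F(y_0)$ on $[y_0,\infty)$. Give $\bar D_0$ this law, independently of the Brownian motions, on an enlarged space if necessary.

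In It\^o's formula for $((D-\bar D)^+)^2$, the drifts cancel and both reflection terms are nonpositive. Since $F$ is Lipschitz, Gronwall's lemma gives $D\le\bar D$. This proves (\ref{dom}).

Now fix $t$ and let $t'=\max\{t,\min\{t+\tau,T_0\}\}$. Since $\theta u\ge0$ and $K$ is nondecreasing,
\[
 Z_{t+\tau}-Z_t\le \frac L2+D_{t'}-D_t+\xi,\qquad
 \xi=-\nu(B_{t+\tau}-B_{t'})-b(t+\tau-t').
\]
Fix $y\ge0$, and put $y_1=D_t+y$ and $a=-F'(y_1)/F(y_1)\in(0,2b/\nu^2]$. We claim that for every real $v$,
\[
 P(D_{t'}>v\mid\F_t)\le\frac{F(y_1)}{F(D_t)}\,e^{a(y_1-v)} .
\]
For $v\ge D_t$ this follows from (\ref{dom}) and the concavity of $\log F$. For $v<D_t$ the right side exceeds its value at $D_t$, which is at least $1$.

The variable $\xi$ is independent of $\F_{t'}$, and $E[e^{a\xi}\mid\F_t]\le1$ because $a\le2b/\nu^2$. Taking $v=y_1-\xi$ and using log-concavity again, we obtain
\begin{equation}\label{tail}
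 P(Z_{t+\tau}-Z_t>L/2+y\mid\F_t)\le\frac{F(D_t+y)}{F(D_t)}\le F(y).
\end{equation}
With $y=L/2$ and (\ref{Fp}), this gives (\ref{real}) strictly.

To compute the gain, let $\chi(y)=\frac k{2b}\int_0^y(1-F(v))dv$. Then $\chi\ge0$, $\chi'(0)=0$, and (\ref{ode}) gives
\[
 \tfrac12\Sigma\chi''-b\chi'=kF-k/2 .
\]
It\^o's formula therefore yields
\[
 \int_0^{T_0}u_t\,dt=\frac{kT_0}2+\chi(D_{T_0})+\int_0^{T_0}\chi'(D_t)(u_t\,dW_t+\nu\,dB_t).
\]
Taking expectations proves the bound on $EX_T$, and $T_0=T$ gives (\ref{lower}). The same identity shows that the variable in (\ref{track}) equals
\[
 \theta\chi(D_{T_0})+\int_0^T\big(1+\theta\chi'(D_t)1_{\{t<T_0\}}\big)(u_t\,dW_t+\nu\,dB_t).
\]
Here $0\le\theta\chi'\le\varepsilon$ and $u_t^2+\nu^2\le L^2/\tau$. Also $P(D_{T_0}>y)\le e^{-y/L}$ by (\ref{dom}), so $ED_{T_0}^2\le2L^2$. This proves (\ref{track}).
\end{proof}

The next statement translates the larger gain into the quadratic criterion (\ref{obj}).

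\begin{corollary}[The mean-variance loss]
Fix all parameters except $T$ and $\gamma$, under the assumptions of Theorem~\ref{T1}. Suppose that $\theta Lh/\sqrt\tau<m\le\theta k/2$, and let the target $1/(2\gamma)=x+(A+m)T$ be positive. As $T\to\infty$, the least value of $E(X_T-1/(2\gamma))^2$ is at least a positive constant times $T^2$ under (\ref{proj}), and is $O(T)$ under (\ref{real}).
\end{corollary}

\begin{proof}
Under (\ref{proj}) the loss is at least $(mT-\Gp)^2$, by Jensen's inequality. Under (\ref{real}), apply (\ref{track}) with $T_0=2mT/(\theta k)$.
\end{proof}

The rule does not obtain its gain by placing large losses beyond the quantile. Recall that the expected shortfall of a loss $\xi$ is $\inf_c\{c+E(\xi-c)^+/p\}$. By (\ref{ode}) and (\ref{Fp}),
\[
 \int_{L/2}^\infty F(y)dy\le\frac{p\,(k^2p^2+\nu^2)}{2b}.
\]
So (\ref{tail}) shows that the conditional expected shortfall over every window is at most
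\begin{equation}\label{ES}
 \V+L(p^2+\lambda^2/z^2).
\end{equation}

\section{The Limit of the Improvement}

We now bound the gain of an arbitrary strategy satisfying (\ref{real}). In the proofs of this section, and in Propositions~\ref{P2} and~\ref{P3}, time is measured in units of $\tau$ and money in units of $L$. Thus
\[
 \tau=L=1,\qquad\theta=\varepsilon,\qquad\nu=\lambda/z .
\]

Define $Q$ by $dQ/dP=\exp(-\varepsilon W_T-\varepsilon^2T/2)$. Under $Q$, the processes $w_t=-W_t-\varepsilon(t\wedge T)$ and $B$ are independent Brownian motions, and
\[
 Z_t=\int_0^tu_s\,dw_s-\nu B_t .
\]
We write $\EQ$ for expectation under $Q$, and $\EQ_S$, $Q_S$ for conditioning on $\F_S$. H\"older's inequality gives $\EQ\langle Z\rangle_t^{3/4}<\infty$. Hence $Z$ is a $Q$-martingale, bounded in $L^{3/2}$ on bounded intervals.

Condition (\ref{real}) extends to every bounded stopping time $S$. Indeed, it extends at once to stopping times with finitely many values, and we may approximate $S$ from above and apply Fatou's lemma. Given $\F_S$, the density of $Q$ over $[S,S+1]$ is lognormal with log-variance at most $\varepsilon^2$. The Neyman--Pearson lemma then gives
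\begin{equation}\label{q}
 Q_S(Z_{S+1}-Z_S>1)\le q:=\Phi(\varepsilon-z).
\end{equation}

The first step turns this probability bound into moment bounds that do not depend on $T$.

\begin{proposition}[Moments over one window]\label{P2}
Suppose that (\ref{real}) holds and $q\le1/16$. Put $\Lambda=1/(1-2\sqrt q)\le2$. For every bounded stopping time $S$,
\[
 \EQ_S(Z_{S+1}-Z_S-1)^+\le q\Lambda,\qquad \EQ_S(Z_{S+1}-Z_S)^2\le\Lambda^2 .
\]
\end{proposition}

\begin{proof}
Let $H$ be the supremum of $\|\EQ_S(Z_{S+1}-Z_S-1)^+\|_\infty$ over bounded stopping times. For real $a$, write $S_a=\inf\{t\ge S:Z_t-Z_S=a\}$.

\emph{Step 1: $H$ is finite.} For $s\le T$, let $c(s)$ be the supremum of $\|\EQ_S|Z_{T+1}-Z_S|\|_\infty$ over stopping times with values in $[s,T+1]$. Clearly $c(T)\le\nu$. Suppose that $c(s)<\infty$, and put $s'=(s-1)^+$ and $C=1+16c(s)$.

If a stopping time $U$ takes values in $[s',s]$, then $s\le U+1\le T+1$. So $\EQ_s|Z_{U+1}-Z_s|\le c(s)$ by Jensen's inequality. Markov's inequality and (\ref{q}) give
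\[
 Q_U(Z_s-Z_U>C)\le1/8 .
\]
Let $S$ take values in $[s',s]$. Put $\Delta=Z_s-Z_S$, and let $\overline\Delta$ be the maximum of $Z-Z_S$ on $[S,s]$. Taking $U=S_a\wedge s$ and using continuity of $Z$, we get
\[
 Q_S(\Delta>C+a)\le\tfrac18Q_S(\overline\Delta\ge a),\qquad a>0 .
\]
Integrate against $d(a^{3/2})$ and apply Doob's inequality. In conditional $L^{3/2}$ norms, which are finite,
\[
 \|\Delta^+\|\le C+\tfrac14\|\overline\Delta\|\le C+\tfrac34\|\Delta^+\| .
\]
Thus $\EQ_S|\Delta|=2\EQ_S\Delta^+\le8C$, and so $c(s')\le c(s)+8C$. After finitely many steps we obtain $c(0)<\infty$. Hence $H\le\max\{c(0),\nu\}<\infty$.

\emph{Step 2: the bound on $H$.} Let $S\le U\le S+1$ be bounded stopping times and $\Delta=Z_U-Z_S$. On $\{S_a\le U\}$ we have $U\le S_a+1$. Conditioning at $S_a\wedge U$ and using Jensen's inequality gives
\begin{equation}\label{key}
 \EQ_S\big[(\Delta-a-1)^+1_{\{S_a\le U\}}\big]\le H\,Q_S(S_a\le U).
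\end{equation}
Take $U=S+1$ and $a=1+y$ with $y>0$. Doob's inequality for the submartingale $(Z-Z_S-1)^+$ gives $Q_S(S_a\le U)\le H/y$. Since
\[
 (\Delta-1)^+\le a1_{\{\Delta>1\}}+(\Delta-a-1)^+1_{\{S_a\le U\}},
\]
we conclude that $H\le q(1+y)+H^2/y$. If $H>0$, choose $y=H/\sqrt q$. Then $H\le q+2\sqrt q\,H$, that is, $H\le q\Lambda$.

\emph{Step 3: the second moment.} Choose $U\in[S,S+1]$ so that $Z-Z_S$ is bounded on $[S,U]$. Let $\overline\Delta$ and $\underline\Delta$ be its maximum and minimum there. By It\^o's formula,
\[
 v:=\EQ_S\Delta^2=\EQ_S(\Delta-\underline\Delta)^2=\EQ_S(\overline\Delta-\Delta)^2 .
\]
Integrating (\ref{key}) over all real $a$ gives
\[
 \tfrac12\EQ_S\big((\Delta-\underline\Delta-1)^+\big)^2\le H\,\EQ_S(\overline\Delta-\underline\Delta)\le2H\sqrt v .
\]
Therefore $\sqrt v\le1+2\sqrt H\,v^{1/4}$. Since $1+q\Lambda=(1-\sqrt q)^2\Lambda$, it follows that
\[
 v^{1/4}\le\sqrt H+\sqrt{1+H}\le\sqrt\Lambda .
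\]
Let $U$ increase to $S+1$ and apply Fatou's lemma.
\end{proof}

The cash flow now enters. After a fraction $r$ of a window has passed, its remaining part still needs a reserve of $\lambda\sqrt{1-r}$. The next result shows that trading cannot release this reserve. Put
\[
 \ell(r)=1-\lambda\sqrt{1-r},\qquad0\le r\le1 .
\]
This function is positive and increasing.

\begin{proposition}[A pathwise envelope for losses]\label{P3}
Suppose that (\ref{real}) holds, $q\le1/16$, $0<\eta\le1$ and $\varepsilon\le\eta z/4$. Fix $t_0\ge0$ and $n>0$. Outside an event of $Q_{t_0}$-probability at most $16\lceil n\rceil\eta^{-3}e^{-\eta z^2/8}$, we have
\begin{equation}\label{env}
 Z_t-Z_s<\ell(t-s)+3\eta
\end{equation}
for all $t_0\le s\le t\le t_0+n$ with $t-s\le1$.
\end{proposition}

\begin{proof}
Let $\xi$ be standard normal and put $C(r,y)=E(y-1+\nu\sqrt{1-r}\,\xi)^+$. This function is convex, nondecreasing and $1$-Lipschitz in $y$, and $C_r+\frac12\nu^2C_{yy}=0$ for $r<1$. Let $S$ be a bounded stopping time. Since $d\langle Z\rangle\ge\nu^2dt$, the process $C(r,Z_{S+r}-Z_S)$, $0\le r\le1$, is a nonnegative submartingale. By Proposition~\ref{P2}, its terminal conditional mean is at most $2q$.

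Write $v=\nu\sqrt{1-r}\le1/z$. Then $\ell(r)=1-zv$, and
\[
 C(r,\ell(r)+\eta)=E\big(\eta+v(\xi-z)\big)^+\ge\frac\eta2\,\Phi\Big(\frac{\eta z}2-z\Big).
\]
Call $S$ \emph{bad} if $Z_{S+r}-Z_S\ge\ell(r)+\eta$ for some $r\in[0,1]$. Doob's inequality gives
\begin{equation}\label{bad}
 Q_S(S\text{ is bad})\le\frac{4\,\Phi(\varepsilon-z)}{\eta\,\Phi(\eta z/2-z)}\le\frac4\eta e^{-\eta z^2/8}.
\end{equation}
The last step uses $\Phi(-y-a)\le e^{-ay}\Phi(-y)$, with $y=z-\eta z/2\ge z/2$ and $a=\eta z/2-\varepsilon\ge\eta z/4$.

Let $U_0=t_0$, and let $U_{j+1}$ be the first time after $U_j$ at which $|Z-Z_{U_j}|=\eta$. Orthogonality of martingale increments and Proposition~\ref{P2} give
\[
 \eta^2\sum_{j\ge1}Q_{t_0}(U_j\le t_0+n)\le\EQ_{t_0}(Z_{t_0+n}-Z_{t_0})^2\le4\lceil n\rceil .
\]
By (\ref{bad}), the probability that some $U_j\le t_0+n$ with $j\ge1$ is bad is at most the stated bound.

Suppose that none is bad, and let $U_j\le s<U_{j+1}$. If $t\le U_{j+1}$, then $Z_t-Z_s\le2\eta$. Otherwise
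\[
 Z_t-Z_s\le2\eta+Z_t-Z_{U_{j+1}}<3\eta+\ell(t-U_{j+1})\le3\eta+\ell(t-s).
\]
In both cases (\ref{env}) holds.
\end{proof}

It remains to bound the average exposure of a martingale that obeys such an envelope.

\begin{proposition}[Exposure under an envelope]\label{P4}
Let $w$ be a Brownian motion and $M$ a continuous square-integrable martingale on $[0,n]$, in the same filtration. Write $d\langle M,w\rangle_t=v_t\,dt$, and let $a,b,c,r$ be positive constants.
\begin{enumerate}
\item[(i)] If $M_t-M_s\le c$ whenever $0\le t-s\le r$, then
\[
 \EQ\int_0^nv_t\,dt\le c\sqrt{\frac\pi{8r}}\,(n+3r).
\]
\item[(ii)] If $M_t-M_s\le a+b(t-s)$ whenever $s\le t$, then
\[
 \EQ\int_0^nv_t\,dt\le\sqrt{ab}\,\Big(n+\frac a{3b}\Big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Keep $M$ constant after time $n$, which preserves the hypothesis. Let $m_t=w_t-\min_{s\le t}w_s$, let $g_t$ be the last zero of $m$ in $[0,t]$, and put
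\[
 \zeta=\inf\{t:t-g_t=r\}.
\]
We use two standard facts \citep[Chapters VI.4 and XII.4]{RY}. First, a Brownian excursion conditioned to last longer than $r$ has density $(y/r)e^{-y^2/2r}$, $y>0$, at age $r$. Second, the balayage formula states that $M_{g_t}m_t=\int_0^tM_{g_s}dm_s$.

The time $\zeta$ has an exponential tail, and $m_t^2-t$ is a martingale. So the first fact gives
\[
 \EQ m_\zeta=\sqrt{\pi r/2},\qquad\EQ\zeta=\EQ m_\zeta^2=2r .
\]
The process $m-w$ grows only at zeros of $m$, where $M_t=M_{g_t}$. So the second fact and integration by parts give
\begin{equation}\label{bal}
 m_t(M_t-M_{g_t})=\int_0^tv_s\,ds+\int_0^tm_s\,dM_s+\int_0^t(M_s-M_{g_s})dw_s .
\end{equation}

Restart the construction at $\zeta$ and repeat. This produces times $\zeta_1<\zeta_2<\cdots$ and terminal heights $m^{(1)},m^{(2)},\dots$, with independent and identically distributed cycles. Let $J$ be the first index with $\zeta_J\ge n$. Within time $r$ after $n$, either the current cycle ends or $m$ returns to zero. From a zero, the remaining length of the cycle has mean $2r$. Hence $\EQ\zeta_J\le n+3r$, and Wald's identity gives $\EQ J\le(n+3r)/(2r)$.

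Sum (\ref{bal}) over the first $J$ cycles. The square roots of the brackets of the two stochastic integrals are at most $2\sup_{t\le n}|w_t|\,\langle M\rangle_n^{1/2}$ and $2\sup|M|\,\zeta_J^{1/2}$. Both are integrable, so both integrals have mean zero. By Wald's identity again,
\[
 \EQ\int_0^nv_t\,dt=\EQ\sum_{j\le J}m^{(j)}(M_{\zeta_j}-M_{\zeta_j-r})\le c\sqrt{\pi r/2}\;\EQ J .
\]
This proves (i).

(ii) We may assume that the hypothesis holds with some constant smaller than $a$, and then pass to the limit. Define
\[
 y_t=a-\max_{s\le t}\{M_t-M_s-b(t-s)\}.
\]
This process lies in $(0,a]$ and stays away from zero. It satisfies $dy=b\,dt-dM-dK$, where $K$ grows only when $y=a$. Put
\[
 V(y)=\big(\sqrt a\,y-\tfrac23y^{3/2}\big)/\sqrt b .
\]
Then $V'(a)=0$, $V''<0$ and $0\le V\le V(a)=a^{3/2}/(3\sqrt b)$. Since $d\langle M\rangle\ge v^2dt$, the drift of $V(y_t)$ is at most
\[
 bV'+\tfrac12v^2V''=\sqrt{ab}-\sqrt{by}-\frac{v^2}{4\sqrt{by}}\le\sqrt{ab}-v .
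\]
Integrate over $[0,n]$ and take expectations.
\end{proof}

We state the main result in the original units.

\begin{theorem}[The cost of the constant-position assumption]\label{T2}
Assume (\ref{standing}).
\begin{enumerate}
\item[(i)] If $q=\Phi(\varepsilon-z)\le1/16$, then for every $T>0$,
\[
 \Gr\le\lceil T/\tau\rceil\,\frac{L\sqrt{e^{\varepsilon^2}-1}}{1-2\sqrt q}.
\]
\item[(ii)] Along any sequence of parameter sets with
\begin{equation}\label{regime}
 p\to0,\qquad\frac T\tau\to\infty,\qquad\frac{\varepsilon^2}{1-\lambda}\to0,\qquad\frac{(1-\lambda)z^2}{\log z}\to\infty,
\end{equation}
we have
\[
 \frac12-o(1)\le\frac{\Gr}{z\,\Gp}\le\min\Big\{\sqrt{\frac\pi8},\ \frac12+\sqrt{1-\lambda}\Big\}+o(1).
\]
\item[(iii)] If (\ref{regime}) holds and $\lambda\to1$, then $\Gr\sim\frac z2\Gp$, and the strategy (\ref{rule}) with $T_0=T$ attains $(1-o(1))\Gr$.
\end{enumerate}
\end{theorem}

\begin{proof}
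Take a strategy satisfying (\ref{real}) and a block $[t_0,t_0+n]\subset[0,T]$. Let $\Delta Z$ and $\Delta w$ be the increments over the block. Its conditional expected gain is
\begin{equation}\label{gain}
 -E[\Delta Z\mid\F_{t_0}]=-\EQ_{t_0}\big[(e^{-\varepsilon\Delta w-\varepsilon^2n/2}-1)\Delta Z\big].
\end{equation}
For $n\le1$, Proposition~\ref{P2} and the Cauchy--Schwarz inequality bound this by $\Lambda\sqrt{e^{\varepsilon^2}-1}$. Summing over blocks proves (i).

Now assume (\ref{regime}) and write $\delta=1-\lambda$. Proposition~\ref{P1} gives
\begin{equation}\label{asy}
 z\,\Gp\sim\varepsilon T\sqrt{1-\lambda^2}.
\end{equation}
Since $2\log(1/p)=z^2+O(\log z)$, we have
\[
 k^2=1-\lambda^2-O(z^{-2}\log z)\sim1-\lambda^2 .
\]
So Theorem~\ref{T1} eventually applies, and it proves the lower bound in (ii).

For the upper bound, fix $\kappa\in(0,1)$ and put $\eta=\kappa\delta$. Let $n_0$ be either a fixed integer or $\sqrt\delta$. Divide $[0,T]$ into equal blocks of length $n=T/\lceil T/n_0\rceil$, so that $n\le n_0$ and $n\sim n_0$. By (\ref{regime}), eventually $q\le1/16$, $\varepsilon\le\eta z/4$ and $\varepsilon^2n\le1$.

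In (\ref{gain}), write $e^{-\varepsilon\Delta w-\varepsilon^2n/2}-1=-\varepsilon\Delta w+\mathcal R$. The remainder has second moment $e^{\varepsilon^2n}-1-\varepsilon^2n\le\varepsilon^4n^2$. Also $\EQ_{t_0}(\Delta Z)^2\le4\lceil n\rceil$. So the gain of the block is at most
\[
 \varepsilon\,\EQ_{t_0}\int_{t_0}^{t_0+n}u_t\,dt+2\varepsilon^2n\sqrt{\lceil n\rceil}.
\]
Let $U$ be the first $t$ in the block at which (\ref{env}) fails for some admissible $s$, with $U=t_0+n$ if there is none. By Proposition~\ref{P3} and the Cauchy--Schwarz inequality,
\[
 \EQ_{t_0}\int_U^{t_0+n}|u_t|dt\le8\lceil n\rceil\sqrt n\,\eta^{-3/2}e^{-\eta z^2/16}.
\]
Under (\ref{regime}), $\varepsilon=o(\sqrt\delta)$, eventually $\delta\ge z^{-2}$, and $e^{-\eta z^2/16}$ decays faster than every power of $1/z$. Hence the gain of the block is at most
\begin{equation}\label{block}
 \varepsilon n\big(I+o(\sqrt\delta)\big),\qquad I=\frac1n\EQ_{t_0}\int_{t_0}^Uu_t\,dt .
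\end{equation}
The error is uniform over strategies, blocks and sample points.

Since $\ell$ is increasing, the stopped martingale $M_t=Z_{(t_0+t)\wedge U}-Z_{t_0}$ satisfies
\[
 M_t-M_s\le\ell(t-s)+3\kappa\delta,\qquad0\le t-s\le1 .
\]
We apply Proposition~\ref{P4} to $M$, conditionally on $\F_{t_0}$, in two ways.

First let $n_0$ be a fixed integer, and choose $r=1-\lambda^2$. Then $\ell(r)=r\ge\delta$, and part (i) of that proposition gives
\[
 I\le\sqrt{\pi/8}\,\sqrt{1-\lambda^2}\,(1+3\kappa)(1+3/n).
\]
Sum (\ref{block}) over the blocks and use (\ref{asy}). Pass to the limit along the sequence, and then let $n_0\to\infty$ and $\kappa\to0$. This proves the bound $\sqrt{\pi/8}$.

Next let $n_0=\sqrt\delta$. The inequality $1-\sqrt{1-r}\le r(1+r)/2$ holds on $[0,1]$, and $\lambda\le(1+\lambda)/2$. So for $r\le n_0$ we have $\ell(r)+3\kappa\delta\le a+b'r$, where
\[
 a=(1+3\kappa)\delta,\qquad b'=\tfrac14(1+\lambda)(1+\sqrt\delta).
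\]
Part (ii) of Proposition~\ref{P4} gives
\[
 \frac I{\sqrt{1-\lambda^2}}\le(1+3\kappa)^{3/2}\,\frac{n_0}n\Big(\frac12\sqrt{1+\sqrt\delta}+\frac23\sqrt\delta\Big)
 \le(1+3\kappa)^{3/2}\,\frac{n_0}n\Big(\frac12+\sqrt\delta\Big).
\]
Summing as before and letting $\kappa\to0$ completes the proof of (ii). When $\lambda\to1$ the upper bound meets the lower bound, which was attained by (\ref{rule}). This proves (iii).
\end{proof}

Part (ii) remains true if both constraints limit expected shortfall instead of VaR. The projected constraint then has $\Phi'(z)/p=z(1+O(z^{-2}))$ in place of $z$, which leaves (\ref{asy}) unchanged. The realised constraint becomes stronger, so the upper bound persists. By (\ref{ES}), the rule built with $L/(1+p^2+z^{-2})$ in place of $L$ is feasible, and under (\ref{regime}) it gives the same lower bound.

\section{Illustration of the Results}

We take $\mu=0.05$, $\sigma=0.3$ and $\tau=1/260$, as in the first example of Ye and Li, so that $\varepsilon\approx0.0103$. Proposition~\ref{P1} and Theorem~\ref{T1} give
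\[
 \frac{\Gr}{\Gp}\ge\frac1{2h}\sqrt{1-\frac{2\lambda^2\log(1/p)}{z^2}}
\]
whenever the expression under the root is positive. This bound is not asymptotic and holds for every horizon. Table~\ref{tab} lists its values.

\begin{table}[htb]
\centering
\caption{Lower bound for $\Gr/\Gp$, rounded to two decimals}\label{tab}
\begin{tabular}{llllll}
\hline
$p$ & $z/2$ & $\lambda=0.1$ & $\lambda=0.3$ & $\lambda=0.5$ & $\lambda=0.7$\\
\hline
$10^{-2}$ & 1.16 & 1.15 & 1.12 & 1.01 & 0.66\\
$10^{-3}$ & 1.55 & 1.54 & 1.51 & 1.42 & 1.16\\
$10^{-4}$ & 1.86 & 1.85 & 1.82 & 1.75 & 1.53\\
\hline
\end{tabular}
\end{table}

With a small cash flow, the rule earns about $15\%$ more than the best strategy allowed by the projected constraint at the $99\%$ level, and about $54\%$ more at the $99.9\%$ level. At the $99\%$ level with $\lambda=0.1$, Theorem~\ref{T2}(i) shows that the ratio is below $3$ whenever $T$ is a whole number of windows.

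The bound approaches $z/2$ slowly when the cash flow uses most of the limit. The numerical example of Ye and Li has $\lambda\approx0.99$ and $p=0.01$. There the hypothesis of Theorem~\ref{T1} fails, and we claim no improvement for those particular values.

\end{document}
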